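\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\loc}{loc}
\DeclareMathOperator{\glob}{glob}

\begin{document}

\title{A Few Bad Apples: Sharp Bounds for Repairing\\ Across-Groups Similarity Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Tsepenekas, Brugere, Lecue and Magazzeni, an expert reports the similarity of elements from two different groups, and the reports are assumed to obey two triangle inequalities, one for each group. We ask what happens if these inequalities hold only after an $\eta$ fraction of the reports is discarded. The remaining reports can then still contradict each other. We show that, for all intra-group metrics and distributions, the expert agrees with a fully consistent function on all but a $2\eta$ fraction of the pairs, and that the factor $2$ is optimal. The same sharp factor holds if the two groups must be joined into one metric space. For $\gamma$ groups, a factor polynomial in $\gamma$ suffices. We also give a nearly optimal non-adaptive audit of the expert. Finally, our method lowers the constant in the dimension reduction theorem for monotonicity and Lipschitz testing from $4$ to $2/\ln 2$ in every dimension, and shows that the best dimension-free constant for Boolean monotonicity is $1/\ln 2$.
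\end{abstract}

\section{Introduction}

Individual fairness \cite{dwork} and clustering both start from a function that says how far apart two elements are. Tsepenekas, Brugere, Lecue and Magazzeni \cite{tblm} study how to obtain this function when the elements come from several groups. Each group has a known metric, while the similarity $\sigma(x,y)$ of elements from different groups must be requested from an expert. Their algorithms estimate $\sigma(x,y)$ by the expert's answer on a nearby pair $(x',y')$, which is justified by
\begin{equation}\label{eq:joint}
|\sigma(x,y)-\sigma(x',y')|\le d_1(x,x')+d_2(y,y').
\end{equation}
This follows from two assumed triangle inequalities, one that varies $x$ and one that varies $y$.

A human expert is unlikely to obey these assumptions without exception. It is more plausible that they hold once a small fraction of the answers is thrown away. However, the derivation of \eqref{eq:joint} passes through $(x',y)$ or $(x,y')$. If both of these answers have been thrown away, nothing ties $\sigma(x,y)$ to $\sigma(x',y')$. Moreover, one discarded answer can be the intermediate step of many such derivations. \emph{How many further answers must be given up before the rest extend to a consistent similarity function?} Two scenarios illustrate the question.

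\textbf{Individual Fairness:} An admissions office has an expert compare applicants from two school systems. A review board for each system checks the answers against the only metric it knows, and strikes out a few of them. Both boards approve what is left. The office would like to conclude that almost all the approved answers come from one coherent notion of similarity, although neither board has checked this.

\textbf{Clustering:} An analyst merges several data sources, each with trusted internal distances, and needs a metric on their union. A small set of across-sources distances accounts for all the violated triangles. The analyst would like to know that a metric can be reached by editing proportionally few across-sources distances and none of the trusted ones.

\section{Preliminaries and Contribution}\label{sec:def}

The assumptions of \cite{tblm} concern each pair of groups separately, so we begin with two groups. They have distributions $\D_1,\D_2$, supports $X,Y$ and metrics $d_1,d_2$. We take the supports to be finite. None of our upper bounds depends on their sizes, and Appendix~\ref{app} extends the main inequality to separable spaces. Probabilities are over $(x,y)\sim\D_1\times\D_2$, and $w(E)$ is the mass of a set $E$. A \emph{row} is a set $X\times\{y\}$ and a \emph{column} is a set $\{x\}\times Y$.

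A function $f:X\times Y\to\R$ is \emph{valid} if it has the two properties assumed in \cite{tblm}:
\begin{enumerate}
\item \textbf{Property $\M_1$:} $f(x,y)-f(x',y)\le d_1(x,x')$ for all $x,x'\in X$ and $y\in Y$.
\item \textbf{Property $\M_2$:} $f(x,y)-f(x,y')\le d_2(y,y')$ for all $x\in X$ and $y,y'\in Y$.
\end{enumerate}
If $f$ is valid then so is $\max\{f,0\}$, so we need not track non-negativity. As noted in \cite{tblm}, validity does not turn $X\sqcup Y$ into a metric space. To cover that stronger requirement, let $\M_1^+$ consist of $\M_1$ and the inequalities $f(x,y)+f(x',y)\ge d_1(x,x')$, and define $\M_2^+$ symmetrically. A function with both properties is \emph{strongly valid}. This means exactly that $d_1,d_2,f$ form a pseudometric on $X\sqcup Y$.

The expert is an arbitrary function $\sigma:X\times Y\to\R_{\ge0}$.

\begin{definition}
The \emph{local defect} $\loc(\sigma)$ is the least mass of a set $E\subseteq X\times Y$ such that $\sigma$ satisfies every inequality of $\M_1$ and $\M_2$ that involves no pair of $E$. The \emph{global defect} $\glob(\sigma)$ is the least value of $\Pr[g\ne\sigma]$ over valid $g$. For $i=1,2$, we write $\eta_i(\sigma)$ for the least value of $\Pr[f\ne\sigma]$ over functions $f$ with $\M_i$. Using $\M_1^+,\M_2^+$ instead defines $\loc^+$ and $\glob^+$.
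\end{definition}

Clearly $\loc\le\glob$ and $\loc\le\eta_1+\eta_2$.

\textbf{Goal of Our Problem:} We want the smallest $C$ such that $\glob(\sigma)\le C\loc(\sigma)$ for all metrics, distributions and experts.

\subsection{Outline and Discussion of Our Results}

Our first two theorems show that the answer is $C=2$.

\begin{theorem}[Repair Theorem]\label{thm:repair}
Every expert satisfies $\glob(\sigma)\le2\loc(\sigma)$ and $\glob^+(\sigma)\le2\loc^+(\sigma)$. In particular, $\glob(\sigma)\le 2(\eta_1(\sigma)+\eta_2(\sigma))$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
For every $n\ge1$ there is an instance with uniform distributions in which $\eta_2(\sigma)=0$, $\eta_1(\sigma)=\loc(\sigma)=\loc^+(\sigma)>0$, and
\[
\glob^+(\sigma)\ge\glob(\sigma)\ge\Big(2-\frac1{n+1}\Big)\loc(\sigma).
\]
\end{theorem}

Thus a group that finds no fault with the expert can still nearly double the cost of the repair.

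Theorem~\ref{thm:repair} comes from a finer statement. Suppose that each review board writes down its own corrected function. We look for a consistent function that lies between the two.

\begin{theorem}[Reconciliation Theorem]\label{thm:rec}
Let $f_1$ satisfy $\M_1$ and $f_2$ satisfy $\M_2$. Put $q_+=\Pr[f_1>f_2]$ and $q_-=\Pr[f_1<f_2]$.
\begin{enumerate}
\item[(a)] There is a valid $g$ with
\[
\Pr[g<\min\{f_1,f_2\}]\le\sqrt{q_+q_-}\qquad\text{and}\qquad\Pr[g>\max\{f_1,f_2\}]\le\sqrt{q_+q_-}.
\]
\item[(b)] If each $f_i$ satisfies $\M_i^+$, some strongly valid $g$ lies between $f_1$ and $f_2$ except with probability at most $q_++q_-$.
\end{enumerate}
\end{theorem}

By part (a), disagreement is cheap when it mostly goes in one direction.

With more groups, a metric on the union must also respect triangles that meet three different groups. Let $V$ be the disjoint union of $\gamma$ supports. Let $\rho:V^2\to\R_{\ge0}$ be the symmetric function given by the intra-group metrics and the expert. We measure pairs by $w=\mu\times\mu$, where $\mu$ is any mixture of the $\gamma$ distributions with positive weights.

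\begin{theorem}\label{thm:many}
Let $E$ be a symmetric set of across-groups pairs that contains a side of every triangle on which $\rho$ violates the triangle inequality. Then some pseudometric on $V$ agrees with $\rho$ on all intra-group pairs, and differs from $\rho$ on mass $O(\gamma^{4.1})\cdot w(E)$.
\end{theorem}

Next we turn to checking an expert from samples and queries. Following \cite{tblm}, an element of group $\ell$ is \emph{$(\epsilon,\delta)$-rare} if its closed $\epsilon$-ball has mass less than $\delta$, and $p_\ell(\epsilon,\delta)$ is the mass of the rare elements. Call $\sigma$ \emph{$(\epsilon,\eta)$-far} if $\Pr[|g-\sigma|>\epsilon]>\eta$ for every valid $g$.

\begin{theorem}\label{thm:audit}
Let $\epsilon,\delta,\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] There is a non-adaptive algorithm that accepts every valid $\sigma$, and rejects with probability at least $2/3$ if $\sigma$ is $\big(24\epsilon,\ \eta+2p_1(\epsilon,\delta)+2p_2(\epsilon,\delta)\big)$-far. In expectation it uses $O\big(\frac1{\eta\sqrt\delta}\log\frac2\eta\big)$ samples and queries.
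\item[(b)] If $\delta\le\eta\le1/100$, every non-adaptive algorithm for this task needs $\Omega\big(\frac1{\eta\sqrt\delta}\big)$ expected queries. This holds even if it knows the distributions and may reject a valid $\sigma$ with probability $1/3$.
\end{enumerate}
\end{theorem}

For constant $\eta$, this is the fourth root of the $\Omega(1/\delta^2)$ queries needed to learn $\sigma$ \cite{tblm}.

Our last result concerns any number of arguments. Let $Z=X_1\times\dots\times X_k$ be finite, with a product distribution of full support, and let $d_i:X_i^2\to\R\cup\{\infty\}$ be arbitrary. Property $\M_i$ now asks that $f(z)-f(z')\le d_i(z_i,z_i')$ whenever $z,z'$ differ exactly in coordinate $i$. We assume that each $\M_i$ is satisfiable, and define validity, $\glob$ and $\eta_i$ as before. Monotonicity on a product of partial orders is the case where $d_i(x,x')$ is $0$ for $x\le x'$ and $\infty$ otherwise.

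\begin{theorem}\label{thm:k}
Every $f:Z\to\R$ satisfies $\glob(f)\le\frac2{\ln2}\sum_i\eta_i(f)$. For monotonicity of Boolean functions the constant improves to $\frac1{\ln2}$, and no smaller constant works for all $k$.
\end{theorem}

Theorem~\ref{thm:k} is proved in Appendix~\ref{app}, and the other results in Section~\ref{sec:theory}.

\section{Related Work}

The model and the notion of rare elements are from \cite{tblm}, where the expert is always valid. Ilvento \cite{ilvento} learns a fairness metric from an arbiter whose answers are exact or have bounded noise. Jung et al.\ \cite{jung} elicit fairness constraints without assuming a metric. Metric repair \cite{gj,frv} is the computational problem of changing the fewest entries of a distance matrix so that it becomes a metric. Cohen-Addad et al.\ \cite{cflm} approximate it within $O(\log n)$ on $n$ points. In contrast, our bounds are structural, keep the intra-group distances fixed, and do not depend on $n$.

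The closest results are the dimension reduction theorems of property testing, which have the form $\glob\le C\sum_i\eta_i$. The sorting argument of Dodis et al.\ \cite{dodis} gives $C=2$ for Boolean monotonicity on uniform hypergrids; see also \cite{bry}. Halevy and Kushilevitz \cite{hk} treat Boolean functions on products of graphs, as well as some cases with general range. Black, Kalemaj and Raskhodnikova \cite{bkr} give a general tool for passing from Boolean to real-valued monotonicity. For real-valued functions, the best dimension-free constant we know of is $C=4$, due to Chakrabarty, Dixit, Jha and Seshadhri \cite[Theorem 1.8]{cdjs}. It holds for bounded-derivative properties on hypergrids under product distributions. Theorem~\ref{thm:k} includes that setting and gives $2/\ln2<2.89$.

The proof in \cite{cdjs} uses the maximum-weight matchings of violations introduced in \cite{cs}, and it relies on few features of the grid. In fact, for uniform two-dimensional grids, the bound $\glob\le2\loc$ can also be derived from their Theorem 3.2, although they do not state it. One fills in $E$ along columns; a maximum-weight matching can then be taken inside rows, and each of its edges meets $E$. We know of no earlier form of the matching lower bound, of the geometric-mean bound in Theorem~\ref{thm:rec}, or of the bounds for metrics on a union of groups.

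Our $L_1$ minimizer plays the role of a dual solution to these matchings. We combine it with isotonic regression \cite{rwd} and an exchange argument in the style of Topkis \cite{topkis}. The coordinate-by-coordinate induction in the appendix is in the spirit of Bobkov \cite{bobkov}. Given Theorem~\ref{thm:repair}, the audit uses known tools: the birthday argument of Fischer et al.\ \cite{fischer} and Levin's work investment strategy (see \cite{bry}). Its lower bound adapts the shifted matchings and correlated noise of Yoshida \cite{yoshida}.

Finally, the analogous row-and-column statement for tensor products of linear codes is false in general \cite{valiant}.

\section{Theoretical Results}\label{sec:theory}

We will take $g$ to be a valid function that is as close as possible, in $L_1$, to lying between $f_1$ and $f_2$. If $g$ were too often below both, we could raise it while respecting its tight constraints. We first build the tool that finds such a direction.

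\subsection{A Rounding Lemma}

\begin{definition}
A \emph{linked system} is a finite set $\Omega$ with positive weights $w$, a partition into columns, a set of directed \emph{vertical arcs} inside columns, and a family of \emph{links}. A link is a bijection $\lambda:J\to J'$ between subsets of two distinct columns such that:
\begin{enumerate}
\item[(L1)] $w(\lambda z)/w(z)$ is constant on $J$.
\item[(L2)] If $z\to z'$ is a vertical arc and $z'\in J$, then $z\in J$ and $\lambda z\to\lambda z'$ is a vertical arc.
\item[(L3)] If $z\to z'$ is a vertical arc and $z\in J'$, then $z'\in J'$ and $\lambda^{-1}z\to\lambda^{-1}z'$ is a vertical arc.
\end{enumerate}
The pairs $z\to\lambda z$ are the \emph{horizontal arcs}. A function $u$ is \emph{monotone} along $z\to z'$ if $u(z)\le u(z')$. A set is \emph{closed} under some arcs if its indicator is monotone along them.
\end{definition}

Write $\langle u,v\rangle=\sum_zw(z)u(z)v(z)$. Let $K$ be the cone of functions that are monotone along all vertical arcs, and let $P$ be the orthogonal projection onto $K$. Then $P(\alpha u+\beta)=\alpha Pu+\beta$ for constants $\alpha\ge0$ and $\beta$, and
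\begin{equation}\label{eq:var}
\langle u-Pu,v\rangle\le0\quad\text{whenever $Pu+\tau v\in K$ for some $\tau>0$.}
\end{equation}

\begin{lemma}\label{lem:link}
If $u$ is monotone along all horizontal arcs, then so is $Pu$. Also, $u\le v$ implies $Pu\le Pv$.
\end{lemma}

\begin{proof}
Fix a link $\lambda:J\to J'$ and let $p=Pu$. Since $P$ acts on each column separately, rescaling the weights of a column does not change it. By (L1) we may therefore assume $w(\lambda z)=w(z)$ on $J$. For $z\in J$ put
\[
p'(z)=\min\{p(z),p(\lambda z)\},\qquad p'(\lambda z)=\max\{p(z),p(\lambda z)\},
\]
and let $p'=p$ elsewhere.

Consider a vertical arc $z\to z'$ in the column of $J$. If $z'\notin J$, then $p'(z)\le p(z)\le p(z')=p'(z')$. If $z'\in J$, then (L2) gives $z\in J$ and $p(\lambda z)\le p(\lambda z')$, so again $p'(z)\le p'(z')$. The column of $J'$ is handled in the same way with (L3), according to whether $z\in J'$. Hence $p'\in K$. Since $u(z)\le u(\lambda z)$ on $J$, the rearrangement inequality gives $\|p'-u\|\le\|p-u\|$. The nearest point of $K$ is unique, so $p'=p$.

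For the second claim, take two copies of $\Omega$ as the two columns of a new system, linked by the identity, and place $u$ on the first and $v$ on the second.
\end{proof}

\begin{lemma}\label{lem:round}
Let $F_1$ be closed under horizontal arcs and $F_2$ under vertical arcs. Put $S=F_1\cap F_2$ and $N=\Omega\setminus(F_1\cup F_2)$. Suppose that $\langle u,\one_S\rangle\le\langle u,\one_N\rangle$ for every $u:\Omega\to[0,1]$ that is monotone along all arcs. Then
\[
w(S)\le\sqrt{w(F_1\setminus F_2)\,w(F_2\setminus F_1)}.
\]
\end{lemma}

\begin{proof}
Let $A=F_1\setminus F_2$, $B=F_2\setminus F_1$ and $p=P\one_{F_1}$. By Lemma~\ref{lem:link}, $p$ takes values in $[0,1]$ and is monotone along all arcs. Consider a level set $L=\{p=t\}$. Since $F_2$ is vertically closed, both $p+\tau\one_{L\cap F_2}$ and $p-\tau\one_{L\setminus F_2}$ lie in $K$ for small $\tau>0$. Thus \eqref{eq:var} gives
\begin{equation}\label{eq:level}
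(1-t)\,w(S\cap L)\le t\,w(B\cap L),\qquad t\,w(N\cap L)\le(1-t)\,w(A\cap L).
\end{equation}

Fix $\kappa>0$, and let $\psi(t)=\min\{1,\frac{\kappa t}{2(1-t)}\}$ with $\psi(1)=1$. We claim that
\begin{equation}\label{eq:round}
(1-\psi(t))\,w(S\cap L)+\psi(t)\,w(N\cap L)\le\frac1{2\kappa}w(B\cap L)+\frac\kappa2w(A\cap L).
\end{equation}
For $t\in\{0,1\}$ the left side vanishes by \eqref{eq:level}. Otherwise put $r=t/(1-t)$. Then \eqref{eq:round} follows from \eqref{eq:level}, because $r(1-\kappa r/2)\le1/(2\kappa)$ and $\psi(t)/r\le\kappa/2$.

The function $u=\psi(p)$ is monotone along all arcs. Using the hypothesis and summing \eqref{eq:round} over the level sets,
\[
w(S)\le\langle1-u,\one_S\rangle+\langle u,\one_N\rangle\le\frac1{2\kappa}w(B)+\frac\kappa2w(A).
\]
Taking the infimum over $\kappa$ finishes the proof.
\end{proof}

\subsection{The Optimal Factor for Two Groups}

We prove Theorem~\ref{thm:rec}(a) in a generality needed later. The functions $d_1,d_2$ may be arbitrary \emph{costs} with values in $\R\cup\{\infty\}$, imposed on distinct elements only, and $w$ may be any product of positive weights.

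A horizontal \emph{move} goes from $(x,y)$ to $(x',y)$ at cost $d_1(x,x')$, and a vertical move goes from $(x,y)$ to $(x,y')$ at cost $d_2(y,y')$. A function $g$ is valid exactly when it drops by at most the cost along each move. A move is \emph{tight} if $g$ drops by exactly its cost.

\begin{observation}\label{obs}
The tight moves of a valid $g$ are the arcs of a linked system, with one link for each ordered pair of distinct columns. Indeed, (L1) holds because $w$ is a product. A horizontal move and a vertical move made in succession can be made in the opposite order, with the same endpoints and total cost. If the first two moves are tight, validity forces the other two to be tight. This gives (L2) and (L3).
\end{observation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rec}}]
Let $\Lambda_z(t)$ be the distance from $t\in\R$ to the closed interval with endpoints $f_1(z),f_2(z)$, and let $\Phi(g)=\sum_zw(z)\Lambda_z(g(z))$.

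(a) Valid functions exist, for instance $f_1(x,y_0)+f_2(x_0,y)$ for fixed $x_0,y_0$. They form a closed set and $\Phi$ is coercive, so some valid $g$ minimizes $\Phi$. Take the linked system of its tight moves, and let $F_i=\{f_i>g\}$. Along a tight horizontal move $f_1$ drops by no more than $g$ does, so $F_1$ is horizontally closed. Likewise $F_2$ is vertically closed.

Let $u:X\times Y\to[0,1]$ be monotone along all arcs. Then $g+\tau u$ is valid for small $\tau>0$. The right derivative of $\Lambda_z$ at $g(z)$ is $-1$ on $S=F_1\cap F_2$, is $+1$ on the complement $N$ of $F_1\cup F_2$, and is $0$ elsewhere. Minimality of $g$ therefore gives $\langle u,\one_S\rangle\le\langle u,\one_N\rangle$, and Lemma~\ref{lem:round} applies. Since
\[
S=\{g<\min\{f_1,f_2\}\},\qquad F_1\setminus F_2\subseteq\{f_1>f_2\},\qquad F_2\setminus F_1\subseteq\{f_1<f_2\},
\]
we get the first bound. For the second, note that $-g$ is a minimizer for $-f_1,-f_2$ with the transposed costs.

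(b) Strongly valid functions exist, for instance large constants. Let $g$ minimize $\Phi$ among them. We work on $\Omega=X\times Y\times\{-1,+1\}$, with $w(z,s)=w(z)$ and one column for each $x$. Lift each function $f$ to $\hat f(z,s)=sf(z)$.

There are now two types of moves. A move of the first type keeps the sign and costs the distance traveled. A move of the second type changes the sign from $-1$ to $+1$ and costs minus the distance traveled. We count $(z,-1)\to(z,+1)$ as a vertical move of the second type. Then $f$ is strongly valid exactly when $\hat f$ drops by at most the cost along every move. Two successive moves include at most one of the second type, and a horizontal and a vertical move can be exchanged with each keeping its type. As in Observation~\ref{obs}, the tight moves of $\hat g$ form a linked system, with one link for each type and each ordered pair of distinct columns. The sets $F_i=\{\hat f_i>\hat g\}$ are closed as in part (a). Define $S,N\subseteq\Omega$ from them.

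Given $u:\Omega\to[0,1]$ monotone along all arcs, put $h(z)=u(z,+1)-u(z,-1)$. A tight upper bound on $g(z)-g(z')$ gives the arcs $(z,+1)\to(z',+1)$ and $(z',-1)\to(z,-1)$, so $h(z)\le h(z')$. A tight lower bound on $g(z)+g(z')$ gives the arcs $(z,-1)\to(z',+1)$ and $(z',-1)\to(z,+1)$, so $h(z)+h(z')\ge0$. Hence $g+\tau h$ is strongly valid for small $\tau>0$.

The derivative of $\Lambda_z$ at $g(z)$ in direction $s$ is $-1$ if $(z,s)\in S$, is $+1$ if $(z,s)\in N$, and is $0$ otherwise. Directional derivatives of a convex function are sublinear in the direction. So the derivative of $\Phi$ along $h$ is at most $\langle u,\one_N\rangle-\langle u,\one_S\rangle$, and this quantity must be non-negative. Lemma~\ref{lem:round} applies again. Here $w(S)$ is the probability that $g$ is not between $f_1$ and $f_2$. Each of $F_1\setminus F_2$ and $F_2\setminus F_1$ contains at most one copy of each $z$, and only if $f_1(z)\ne f_2(z)$. Hence $w(S)\le q_++q_-$.
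\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:repair}}]
Let $E$ attain $\loc(\sigma)$. We extend the remaining answers along rows by the formula of McShane and Kat\v{e}tov,
\[
f_1(x,y)=\min\{\sigma(x',y)+d_1(x,x'):(x',y)\notin E\},
\]
using a large constant on rows contained in $E$. Then $f_1$ satisfies $\M_1$ and equals $\sigma$ outside $E$. Define $f_2$ along columns in the same way, and let $g$ be given by Theorem~\ref{thm:rec}(a). Outside $E$ we have $f_1=f_2=\sigma$, so
\[
\Pr[g\ne\sigma]\le w(E)+2\sqrt{q_+q_-}\le w(E)+q_++q_-\le2w(E).
\]
If $E$ attains $\loc^+(\sigma)$, the triangle inequality for $d_i$ shows that $f_i$ satisfies $\M_i^+$. We then use Theorem~\ref{thm:rec}(b) instead.
\end{proof}

The functions $f_i$ in this proof also show that $\eta_i\le\loc$. We now prove that the factor $2$ cannot be lowered.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sharp}}]
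All indices range over $\{3,3^2,\dots,3^n\}$. The construction rests on the expression
\[
F(i,j,i',j')=3ij-ij'-i'j-i'j'.
\]
It vanishes when $(i',j')=(i,j)$. If $i'>i$ or $j'>j$, then $i'\ge3i$ or $j'\ge3j$, and so $F\le-i'j'\le-9$.

Let $L=100\cdot9^n$. The first group consists of the $4n$ elements $a_i,a_i^*,b_j,b_j^*$, and the second of the $2n$ elements $c_j,t_i$. Put
\[
d_1(a_i,b_j)=d_2(c_j,t_i)=L+ij,\qquad d_1(a_i,a_i^*)=d_1(b_j,b_j^*)=L,
\]
and let all other distances between distinct elements be $2L$. These are metrics, since all non-zero distances lie in $[L,2L]$. The discarded set will be
\[
E=\{(a_i,t_{i'}):i'\le i\}\cup\{(b_{j'},c_j):j'\le j\},\qquad|E|=n(n+1).
\]
Define the expert by
\begin{align*}
\sigma(a_i,c_j)&=4L+3ij+1,&\sigma(a_i,t_{i'})&=\max_j\{\sigma(a_i,c_j)-d_2(c_j,t_{i'})\}+1,\\
\sigma(b_{j'},t_{i'})&=2L+i'j',&\sigma(b_{j'},c_j)&=\min_{i'}\{\sigma(b_{j'},t_{i'})+d_2(c_j,t_{i'})\}-1,\\
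\sigma(a_i^*,y)&=\sigma(a_i,y)-L-\one_E(a_i,y),&\sigma(b_j^*,y)&=\sigma(b_j,y)+L+\one_E(b_j,y).
\end{align*}
These values satisfy
\begin{equation}\label{eq:F}
\sigma(a_i,c_j)-\sigma(b_{j'},t_{i'})-d_1(a_i,b_{j'})-d_2(c_j,t_{i'})=F(i,j,i',j')+1,
\end{equation}
and each of them is within $L/20$ of the corresponding entry below:
\[
\begin{array}{c|cccc}
&a&b&a^*&b^*\\\hline
c&4L&3L&3L&4L\\
t&3L&2L&2L&3L
\end{array}
\]
In particular, no inequality involving a distance of $2L$ fails. All values exceed $L$, so the extra inequalities of $\M_i^+$ hold and $\loc^+=\loc$.

\emph{Columns.} For unstarred $x$, the definitions give $0<\sigma(x,c_j)-\sigma(x,t_i)\le d_2(c_j,t_i)-1$. Passing to $x^*$ increases this difference by $0$ or $1$. So $\M_2$ holds, which gives $\eta_2=0$ and $\eta_1=\loc$.

\emph{Rows.} The pairs $(x,y)$ and $(x^*,y)$ violate $\M_1$ exactly when $(x,y)\in E$. It remains to examine $\sigma(a_i,y)-\sigma(b_{j'},y)-d_1(a_i,b_{j'})$. By \eqref{eq:F}, for $y=t_{i'}$ this equals $\max_jF+2$, which is negative unless $(a_i,y)\in E$. For $y=c_j$ it equals $\max_{i'}F+2$, which is negative unless $(b_{j'},y)\in E$. Thus $E$ meets every violation. Since there are $|E|$ disjoint violations, $\loc=w(E)$.

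\emph{Repairs.} A valid $g$ differs from $\sigma$ at $(x,y)$ or at $(x^*,y)$, for each $(x,y)\in E$. It also obeys \eqref{eq:joint}, so by \eqref{eq:F} it differs from $\sigma$ at $(a_i,c_j)$ or at $(b_j,t_i)$, for each $i,j$. These $n(n+1)+n^2$ requirements involve disjoint entries. Hence $\glob/\loc\ge(2n+1)/(n+1)$.
\end{proof}

\subsection{Metrics on More Than Two Groups}

For Theorem~\ref{thm:many} we recast reconciliation as a statement about quadrilaterals: if the bad ones have few diagonals, they can be destroyed by removing few sides.

\begin{lemma}\label{lem:quad}
Let $\phi_1,\dots,\phi_4:V^2\to\R\cup\{\infty\}$. Call $(v_1,v_2,v_3,v_4)$ \emph{negative} if
\[
\phi_1(v_1,v_2)+\phi_2(v_2,v_3)+\phi_3(v_3,v_4)+\phi_4(v_4,v_1)<0.
\]
Let $Q$ and $Q'$ be the sets of pairs $(v_1,v_3)$ and $(v_2,v_4)$ that occur in negative quadruples. Then there are $R,R'\subseteq V^2$, each of mass at most $\sqrt{w(Q)w(Q')}$, such that every negative quadruple has $(v_1,v_2)\in R$ or $(v_3,v_4)\in R'$.
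\end{lemma}

\begin{proof}
Replace infinite values of the $\phi_i$ by a number so large that the negative quadruples are unchanged. Take copies $V_1,\dots,V_4$ of $V$ weighted by $\mu$, and let $X=V_1\sqcup V_4$ and $Y=V_2\sqcup V_3$. Put $d_1(v_1,v_4)=\phi_4(v_4,v_1)$ and $d_2(v_2,v_3)=\phi_2(v_2,v_3)$. All other costs are infinite. Let $f_1=f_2=-\phi_1(v_1,v_2)$ at $(v_1,v_2)$, and $f_1=f_2=\phi_3(v_3,v_4)$ at $(v_4,v_3)$.

Every constraint with finite cost involves exactly one of the remaining entries. At $(v_1,v_3)$, property $\M_2$ imposes the lower bound $\max_{v_2}(-\phi_1-\phi_2)$, and $\M_1$ imposes the upper bound $\min_{v_4}(\phi_3+\phi_4)$. Outside $Q$ these are compatible, and we give $f_1,f_2$ a common value obeying both. On $Q$ we set each $f_i$ equal to its own bound, so $f_1<f_2$. Treating the entries $(v_4,v_2)$ likewise gives $f_1>f_2$ if $(v_2,v_4)\in Q'$, and $f_1=f_2$ otherwise.

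Take $g$ from the general form of Theorem~\ref{thm:rec}(a). Let
\[
R=\{(v_1,v_2):g(v_1,v_2)<-\phi_1(v_1,v_2)\},\qquad R'=\{(v_3,v_4):g(v_4,v_3)>\phi_3(v_3,v_4)\}.
\]
Both sets have the required mass. A quadruple avoiding both satisfies $-\phi_1-\phi_3\le g(v_1,v_2)-g(v_4,v_3)\le\phi_2+\phi_4$, so it is not negative.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:many}}]
A \emph{cycle of size} $n\ge3$ is a cyclic sequence $v_1,\dots,v_n$ in $V$, possibly with repetitions, with edges $e_i=(v_i,v_{i+1})$. It is \emph{broken} if one edge is longer under $\rho$ than all the others together. We always number that edge $e_1$. The cycle is \emph{bad} if it is broken and has no edge in $E$. A chord, which joins two non-adjacent positions, splits a broken cycle into two smaller cycles, and one of them is broken. So every chord of a bad cycle either lies in $E$ or yields a smaller bad cycle.

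We enlarge $E$ in stages, adding only across-groups pairs. Suppose that there is no bad cycle of size at most $m$, as is true initially for $m=3$. We show how to reach $m'=\max\{4,2m-3\}$ while multiplying $w(E)$ by at most $17$.

If $m=3$, the \emph{patterns} are $(1,3)$ and $(2,4)$. Otherwise they are $(1,m-1)$, $(1,m)$, $(2,m)$ and $(2,m+1)$. For a pattern $(a,b)$, let $\mathcal C$ be the set of bad cycles of size $n\in[m+1,m']$ in which $e_a$ and $e_b$ are across-groups pairs. In such a cycle, $(v_a,v_b)$ and $(v_{a+1},v_{b+1})$ are chords. Each splits it into cycles of sizes $b-a+1\le m$ and $n-(b-a)+1\le m$. Hence both chords lie in $E$.

Cut each cycle at $v_a,v_{a+1},v_b,v_{b+1}$ into four segments, and count the length of $e_1$ negatively. Apart from having negative total length, the conditions for membership in $\mathcal C$ concern each segment separately, and only the last segment has a variable number of edges. Let $\phi_i$ be the least signed length of an admissible $i$-th segment with the given endpoints, or $\infty$ if there is none. The negative quadruples are then exactly the quadruples $(v_a,v_{a+1},v_b,v_{b+1})$ of cycles in $\mathcal C$. By Lemma~\ref{lem:quad}, there are two sets of mass at most $w(E)$ each that together contain $e_a$ or $e_b$ for every cycle in $\mathcal C$. Compute these sets for all patterns, and add their across-groups pairs to $E$ in both orientations. The added mass is at most $16\,w(E)$.

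Suppose that a bad cycle of size at most $m'$ remains, and take a smallest one. Its size exceeds $m$. It has no two consecutive intra-group edges, because the chord spanning them would be intra-group and hence outside $E$. If $m=3$, it follows that two opposite edges are across groups. If $m\ge4$, then either $e_1$ and one of $e_{m-1},e_m$ are across groups, or $e_2$ and one of $e_m,e_{m+1}$ are. So the cycle matches a pattern and one of its edges was added to $E$, a contradiction.

After $t\ge1$ stages we have $m=3+2^{t-1}$, which exceeds $2\gamma$ for $t=\lceil\log_2\gamma\rceil+2$. A cycle of size greater than $m$ has three positions in one group, and hence an intra-group chord, so it cannot be a smallest bad cycle. Therefore no bad cycle remains. The shortest-path distance over the pairs outside $E$, truncated at $\max\rho$, is then a pseudometric that equals $\rho$ outside $E$. The mass of $E$ has grown by a factor of at most $17^t=O(\gamma^{4.1})$.
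\end{proof}

\subsection{Auditing an Expert}

Since Theorem~\ref{thm:repair} holds for all metrics, it also tolerates additive errors.

\begin{corollary}\label{cor:slack}
Suppose that the inequalities of $\M_1,\M_2$ avoiding $E$ hold up to an additive error $s$. Then some valid $g$ has $\Pr[|g-\sigma|>s]\le2w(E)$.
\end{corollary}

\begin{proof}
Add $s$ to all non-zero distances, and let $g'$ be given by Theorem~\ref{thm:repair} for the new metrics. Let $D=d_1+d_2$ be the original sum metric on $X\times Y$. Then $g'(z)-g'(z')\le D(z,z')+2s$. Hence $g(z)=s+\min_{z'}\{g'(z')+D(z,z')\}$ is valid and within $s$ of $g'$.
\end{proof}

\begin{algorithm}[ht]
\caption{Audit}\label{alg}
\begin{algorithmic}[1]
\FOR{$j=0,1,\dots,J$, where $J=\lceil\log_2(8/\eta)\rceil$}
\FOR{$\lceil100\cdot2^{-j}/\eta\rceil$ independent trials}
\STATE Draw $y\sim\D_2$, and a Poisson number, with mean $2^{j+2}/\sqrt\delta$, of elements $x\sim\D_1$.
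\STATE Query each $\sigma(x,y)$, and reject if two of these answers violate $\M_1$.
\ENDFOR
\ENDFOR
\STATE Repeat with the groups exchanged. Accept if no trial has rejected.
\end{algorithmic}
\end{algorithm}

For $h:X\to\R$, let $\alpha(h)$ be the least mass of non-rare elements whose removal leaves $|h(x)-h(x')|\le d_1(x,x')+24\epsilon$ for all remaining non-rare $x,x'$.

\begin{lemma}\label{lem:birthday}
If $\alpha=\alpha(h)>0$, a Poisson sample of mean $m\ge4/(\alpha\sqrt\delta)$ contains $x,x'$ with $|h(x)-h(x')|>d_1(x,x')$ with probability at least $1/5$.
\end{lemma}

\begin{proof}
As in \cite{tblm}, take a maximal set of non-rare elements $r_i$ with disjoint $\epsilon$-balls. This partitions the non-rare elements into at most $1/\delta$ cells, each within $2\epsilon$ of its center $r_i$. Let $h_i$ be a median of $h$ on cell $i$. The \emph{core} of the cell is the part where $|h-h_i|\le4\epsilon$, and its other elements are \emph{outliers}. Give each sample an independent uniform tag, so that any set can be split into parts of prescribed masses.

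We find at most $1/\delta$ pairs of sets $A_e,B_e$, all disjoint, such that $A_e$ and $B_e$ have the same mass $\beta_e$, every element of $A_e$ forms a violation with every element of $B_e$, and $\sum_e\beta_e\ge\alpha/4$.

Suppose first that the outliers have mass at least $\alpha/2$. By symmetry, assume that those above their medians have mass at least $\alpha/4$. In each cell, pair them with an equal mass from $\{h\le h_i\}$.

Otherwise, say that two cores \emph{conflict} if $|h_i-h_j|>d_1(r_i,r_j)+12\epsilon$. Elements of conflicting cores always form a violation. Elements of one core, or of non-conflicting cores, obey the inequality with error $24\epsilon$. While two conflicting cores both have unused mass, pair off equal masses until one is exhausted. This takes at most $1/\delta$ steps. The outliers and the exhausted cores form an admissible set in the definition of $\alpha$, so $2\sum_e\beta_e\ge\alpha/2$.

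The sample meets these disjoint sets independently. By Cauchy--Schwarz,
\[
\sum_e(1-e^{-m\beta_e})^2\ge\frac14\sum_e\min\{1,m\beta_e\}^2\ge\frac14\min\Big\{1,\frac{\delta m^2\alpha^2}{16}\Big\}=\frac14 .
\]
So it meets both sets of some pair with probability at least $1-e^{-1/4}>1/5$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:audit}}]
(a) Algorithm~\ref{alg} accepts every valid $\sigma$, and each value of $j$ has expected cost $O(1/(\eta\sqrt\delta))$. Suppose that $\sigma$ is far. Let $\bar\alpha_1$ be the mean of $\alpha$ over rows, and $\bar\alpha_2$ its analogue over columns. Let $E$ consist of all pairs with a rare element and all pairs removed in these rows and columns. Corollary~\ref{cor:slack} with $s=24\epsilon$ gives $\bar\alpha_1+\bar\alpha_2>\eta/2$, so we may assume $\bar\alpha_1>\eta/4$. Every $\alpha\in[0,1]$ satisfies $\alpha\le2^{-J}+2\sum_{j=0}^J2^{-j}\one[\alpha\ge2^{-j}]$. Therefore
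\[
\sum_{j=0}^J2^{-j}\Pr_y\big[\alpha(\sigma(\cdot,y))\ge2^{-j}\big]\ge\eta/16.
\]
By Lemma~\ref{lem:birthday}, the algorithm accepts with probability at most $\exp(-\frac15\cdot\frac{100}{16})<\frac13$.

(b) We measure distances and answers in units of $50\epsilon$. Let $n=\lfloor1/(3\delta)\rfloor$, $r=\lfloor1/(13\eta)\rfloor$ and $L=100n^2$. The first group is uniform on $a_1,\dots,a_n,b_1,\dots,b_{2n}$, with $d_1(a_i,b_j)=L+(j-i)^2$ and all other non-zero distances $2L$. The second is uniform on $r$ elements at mutual distance $1$. No element is rare.

Choose $t\in\{1,\dots,n\}$ and $y^*\in Y$ uniformly. Put $h(a_i)=2L-2ti$ and $h(b_j)=L-2tj+t^2$, so that
\[
h(a_i)-h(b_j)-d_1(a_i,b_j)=-(j-i-t)^2.
\]
Every row starts as $h$. For each $y$ and $i\le n$, add an independent fair bit $\xi_{i,y}$ at both $(a_i,y)$ and $(b_{i+t},y)$. The resulting expert is valid. A second expert is built in the same way, except that $(b_{i+t},y^*)$ receives $1-\xi_{i,y^*}$. By Chebyshev's inequality, with probability at least $1-4/n\ge5/6$ it has at least $n/4$ disjoint violations of one unit each. It is then $(24\epsilon,\eta)$-far, because $1/(12r)>\eta$. So a correct algorithm distinguishes the two experts with advantage at least $1/6$.

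Fix a query set with $q_y$ queries in row $y$. Given $t$ and $y^*$, the answers of the two experts have the same law unless both $(a_i,y^*)$ and $(b_{i+t},y^*)$ are queried for some $i$. This event has probability at most
\[
\frac1r\sum_y\min\Big\{1,\frac{q_y^2}n\Big\}\le\frac{\sum_yq_y}{r\sqrt n}.
\]
Hence the expected number of queries is at least $r\sqrt n/6$.
\end{proof}

\section{Conclusion and Future Work}

The two assumptions of \cite{tblm} are stable under exceptions, and the worst-case cost of restoring them is exactly a factor of $2$. We have not determined the best dependence on $\gamma$ in Theorem~\ref{thm:many}, and we do not know whether any dependence is needed. The best dimension-free constant for real-valued functions in Theorem~\ref{thm:k} lies between $2$ and $2/\ln2$. It also remains open whether adaptive queries can speed up the audit.

\appendix
\section{Missing Proofs}\label{app}

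We first prove Theorem~\ref{thm:k}. For a valid $g$ on $Z$, an \emph{$i$-arc} is a tight move in coordinate $i$.

\begin{lemma}\label{lem:k}
Let $g$ be valid and $S=\{f>g\}$. Some set $U$ that is closed under all arcs has $w(U\triangle S)\le\frac1{\ln2}\sum_i\eta_i(f)$.
\end{lemma}

\begin{proof}
Define $I(t)=I(1-t)=-(1-t)\ln(1-t)$ for $t\in[0,\frac12]$. This function is concave on $[0,1]$. A non-increasing supergradient is given by $\phi(t)=-\phi(1-t)=1+\ln(1-t)$ for $t<\frac12$, and $\phi(\frac12)=0$. For all $t\in[0,1]$,
\begin{equation}\label{eq:I}
\phi(t)-\int_0^1\phi\big(t+s(1-t)\big)\,ds\le1,\qquad\int_0^1\phi\big((1-s)t\big)\,ds-\phi(t)\le1.
\end{equation}
Indeed, the first expression is $0$ at $t=1$, and is $\phi(t)+I(t)/(1-t)$ otherwise. This equals $1$ for $t<\frac12$. For $t\ge\frac12$ it is at most $1$, because $\phi(t)\le0$ and $-t\ln t\le1-t$. The second inequality follows by symmetry.

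Let $P_j$ be the projection onto the functions that are monotone along all $i$-arcs with $i\le j$, so that $P_0$ is the identity. For $u:Z\to[0,1]$ let $\Psi_j(u)=\E[I(P_ju)]$. Applying \eqref{eq:var} to both signs of the indicator of a level set of $P_ju$ shows that $u$ and $P_ju$ have the same mean on it. So $\E[\phi(P_ju)(u-P_ju)]=0$. The function $-\phi(P_ju)$ is monotone along the same arcs, so \eqref{eq:var} also gives $\E[\phi(P_ju)(P_jv-v)]\le0$ for every $v:Z\to[0,1]$. Together with the concavity of $I$, these facts give
\begin{equation}\label{eq:super}
\Psi_j(v)\le\Psi_j(u)+\E[\phi(P_ju)(v-u)].
\end{equation}

Fix $j\ge1$, and let $f_j$ attain $\eta_j(f)$. Put $u=\one_{\{f_j>g\}}$, $v=\one_S$ and $p=P_{j-1}u$. Then $u$ is monotone along $j$-arcs, and $\Pr[u\ne v]\le\eta_j(f)$. Form columns by fixing coordinates $j,\dots,k$. As in Observation~\ref{obs}, we get a linked system whose vertical arcs are the $i$-arcs with $i<j$ and whose horizontal arcs are the $j$-arcs. By Lemma~\ref{lem:link}, $p$ is monotone along $j$-arcs. Hence $P_ju=p$ and $\Psi_j(u)=\Psi_{j-1}(u)$.

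Let $u_s=(1-s)u+sv$. By \eqref{eq:super}, the continuous function $s\mapsto\Psi_{j-1}(u_s)$ is concave, with supergradient $\E[\phi(P_{j-1}u_s)(v-u)]$. Integrating this over $[0,1]$ and using \eqref{eq:super} for $\Psi_j$, we obtain
\[
\Psi_j(v)-\Psi_{j-1}(v)\le\E\Big[(v-u)\int_0^1\big(\phi(p)-\phi(P_{j-1}u_s)\big)\,ds\Big].
\]
Since $P_{j-1}$ preserves order, $(1-s)p\le P_{j-1}u_s\le(1-s)p+s$. Use the upper bound where $v-u=1$ and the lower bound where $v-u=-1$. By \eqref{eq:I}, the quantity inside the expectation is at most $1$ in both cases. So $\Psi_j(v)-\Psi_{j-1}(v)\le\eta_j(f)$.

Summing over $j$ and using $\Psi_0(v)=0$ gives $\E[I(q)]\le\sum_j\eta_j(f)$, where $q=P_k\one_S$. The set $U=\{q>\frac12\}$ is closed under all arcs. Since $S$ has density $t$ in each level set $\{q=t\}$, we have $w(U\triangle S)=\E[\min\{q,1-q\}]$. Finally, concavity gives $I(t)\ge\ln2\cdot\min\{t,1-t\}$.
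\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:k}}]
Valid functions exist, since one can add one-variable solutions of the $\M_i$. Let $g$ minimize $\E|f-g|$ among them, and take $S,U$ from Lemma~\ref{lem:k}. The function $g+\tau\one_U$ is valid for small $\tau>0$, so $w(U\cap S)\le w(U\setminus S)$. Hence $w(S)\le w(U\triangle S)\le\frac1{\ln2}\sum_i\eta_i(f)$. Negating the functions and transposing the costs gives the same bound for $\Pr[f<g]$, which proves the first claim.

For Boolean monotonicity, apply Lemma~\ref{lem:k} with $g\equiv\frac12$. Then $f=\one_S$, every order relation in a coordinate is an arc, and $\one_U$ is monotone.

For optimality, let $Z=\{0,1\}^k$ with $\Pr[z_i=0]=2^{-1/k}$, and let $f$ be the indicator of the all-zero point. Then $\glob(f)=\frac12$, while $\sum_i\eta_i(f)=\frac k2(2^{1/k}-1)\to\frac12\ln2$.
\end{proof}

\begin{theorem}
Let $X,Y$ be separable metric spaces with Borel distributions. Let $\sigma$ and $E$ be Borel, and suppose that $\sigma$ satisfies all inequalities of $\M_1,\M_2$ that avoid $E$. Then some valid $g$ has $\Pr[g\ne\sigma]\le2w(E)$.
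\end{theorem}

\begin{proof}
We may assume $w(E)<\frac12$. Let $w_n$ be the product of the empirical distributions of the first $n$ samples from each group. Let $\pi$ and $\pi_n$ be the laws of $(z,\sigma(z))$ under $w$ and $w_n$. For each Borel set $B$, McDiarmid's inequality and the Borel--Cantelli lemma give $\pi_n(B)\to\pi(B)$ almost surely. Fix samples for which this holds for $E\times\R$ and for all finite unions of sets from a countable base. Then $\pi(O)\le\liminf_n\pi_n(O)$ for every open $O$.

Theorem~\ref{thm:repair} and McShane extension for the metric $d_1+d_2$ give valid functions $g_n\ge0$ on $X\times Y$ with $w_n(g_n\ne\sigma)\le2w_n(E)$. Pass to a subsequence that converges pointwise. Its limit $g$ is either valid or identically $\infty$. The sets
\[
O_m=\Big\{(z,t):t>\sup_{n\ge m}g_n(z)\ \text{ or }\ t<\inf_{n\ge m}g_n(z)\Big\}
\]
are open, because all the $g_n$ are $1$-Lipschitz, and they increase to $\{(z,t):t\ne g(z)\}$. Each satisfies $\pi(O_m)\le\liminf_nw_n(g_n\ne\sigma)\le2w(E)$. Hence $\Pr[g\ne\sigma]\le2w(E)<1$, which also shows that $g$ is finite.
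\end{proof}

\end{document}
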